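# Reading Each Label Once: A Short Regret Proof for Learning with Delayed Aggregated Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards are reported only as noisy sums over blocks of $T$ steps, a learner must recover them from data collected by its own policy. Gao, Meng and Blanchet (2026) state the regret bound $\tilde O((D+\sigma\sqrt{\kappa T/\eta}+\Delta_{\max})\sqrt{SAN})$ for this problem in communicating MDPs. I show that no learner can meet this bound for every $N$, so an additive term is necessary. I then give a short proof of the bound with such a term, which depends on $N$ only through logarithms. The proof uses the same three assumptions and removes the factor $\sqrt{\kappa T}$ from the leading term. One elementary inequality for a quadratic potential yields both optimism and the regret decomposition.

## 1 Introduction

A retailer may set promotions daily and see profit only weekly. A learner in this position observes every state and action, but only one noisy total per block. It can regress the totals on visit counts, add an exploration bonus, and plan one step at a time. Theorem 1 of Gao, Meng and Blanchet (2026), hereafter GMB, asserts that suitable planning radii give, for every $N\ge1$ and with probability at least $1-\delta$,

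$$Reg(N)\le\tilde O\Big(\big(D+\sigma\sqrt{\kappa T/\eta}+\Delta_{\max}\big)\sqrt{SAN}\Big).\tag{1}$$

Their argument combines UCRL2 with a self-normalized bound for ridge regression.

The obstacle is adaptivity. The planner's value function depends on the transition samples, and the regression design depends on earlier noise. The standard confidence sets pay for this with factors $\sqrt S$ and $\sqrt{SA}$, and (1) has room for neither. GMB's argument drops both factors (Section 6). I know of no other proof of (1).

This note makes three contributions. First, it shows that (1), read literally, is trivial if the radii may depend on the unknown MDP and false if they must be computed from observations. Second, it gives computable radii that achieve a sharper leading term plus an additive term, and hence achieve (1) beyond a polynomial threshold. Third, it proves this without a confidence set of MDPs, extended value iteration, a self-normalized inequality, or a determinant bound. No regret theorem is cited in the proof.

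## 2 Related Work

**Aggregated feedback.** Efroni et al. (2021) recover rewards from trajectory sums by least squares, and Du et al. (2025) treat sums over segments. Zhang et al. (2025) obtain an asymptotically near-optimal rate for trajectory feedback, and Levy et al. (2026) obtain $\sqrt S$ dependence for adversarial losses. These results are episodic, whereas the process here never resets.

**Average-reward regret.** The doubling epochs and the counting argument below come from UCRL2 (Jaksch et al., 2010). Qian et al. (2018) plan with bonuses in this setting. With primitive rewards available, Boone and Zhang (2024) and Zamir et al. (2026) attain a better dependence on $D$ than (1). Their bounds also have lower-order terms, of order $\mathrm{span}(h^*)S^2A$ in the latter work.

**Transition error.** Combining entrywise Bernstein bounds with the AM–GM inequality follows Azar et al. (2017). The closest precedent for the quadratic potential is the finite-horizon quasi-optimism analysis of Lee and Oh (2025). The warm-up uses the explore-or-exploit argument of Kearns and Singh (2002) and Brafman and Tennenholtz (2002).

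**Limited adaptivity.** Adaptive designs can make even one regression coordinate hard to estimate (Lin et al., 2023). Withholding labels to restore independence goes back to Auer (2002). Exploration driven by the design alone appears in Ruan et al. (2021), and refitting on doubling phases in Simchi-Levi and Xu (2022). Here these ideas take the form of one bonus whose cost telescopes across phases.

## 3 Problem Formulation

The MDP is communicating, with $S$ states, $A$ actions, kernel $P$, rewards $r(s,a)\in[0,1]$, diameter $D\ge1$ and optimal gain $g^*$. The learner sees all states and actions. Let $x_m\in\mathbb Z_{\ge0}^{SA}$ count the visits to each state-action pair in the $m$-th block of $T$ steps. When that block ends, the label

$$y_m=x_m^\top r+\epsilon_m$$

becomes available. Each $\epsilon_m$ is centered, $\sigma$-subGaussian, and drawn independently of the past. The regret is

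$$Reg(N)=\sum_{t=1}^N\big(g^*-r(s_t,a_t)\big).$$

At the start of epoch $e$, let $n_e(s,a)$ be the visit counts and $\hat P_e$ the empirical kernel. GMB's learner fits a reference model and surrogate models. From them it forms a mixed reward $\bar r_e$ and a disagreement signal $\Delta_e\ge0$. It then plans in $\hat P_e$ with the reward

$$R_e=\bar r_e+b_e+\frac{\Delta_e}{\sqrt{\lambda+n_e}},\tag{2}$$

where $\lambda>0$ is the ridge parameter and $b_e$ is the radius to be chosen. How $\bar r_e$ and $\Delta_e$ are built will not matter.

## 4 Method

### 4.1 Parameters

Using the constants of the assumptions in Section 5, set

$$L=\log_2\frac{16S^2AN}{\delta},\qquad c=D\sqrt L+\frac{7\sigma L}{\sqrt\eta}+\Delta_{\max},\qquad w(n)=\frac c{\sqrt n}+\frac{15DSL}{n},$$

$$n_0=\Big\lceil10^4\Big(c^2+D^2SL+\frac{\lambda+\kappa TL^2}{\eta}\Big)\Big\rceil .$$

Then $w(n_0)\le1/36$ and $T\le n_0$.

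### 4.2 Warm-up

Call a pair *new* if it has fewer than $n_0$ visits. While new pairs remain, play in rounds of $\lceil2D\rceil$ steps. At the start of a round, use backward induction in the empirical kernel to maximize the probability of trying a new pair during the round. When no new pair remains, finish the current block arbitrarily.

### 4.3 Reading each label once

After the warm-up, phase $k=1,2,\dots$ lasts $2^{k-1}$ blocks, so there are at most $L$ phases. Labels are stored unread. At the start of phase $k$, select each unread label independently with probability $1/(3L)$ and read it. Let $\tilde r_k$ be the least-squares estimate from these newly read labels alone. The models behind $\bar r_e$ and $\Delta_e$ may use any labels read so far.

### 4.4 Planning radii

An epoch ends when its phase ends, or as soon as some visit count reaches twice its value at the start of the epoch. Let $\bar n_k$ be the counts at the start of phase $k$. For an epoch $e$ in that phase, put $W_k=w(\bar n_k)$ and $w_e=w(n_e)$, and choose

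$$b_e=(\tilde r_k-\bar r_e)-W_k+33\,w_e.\tag{3}$$

Adding a constant would make $b_e$ nonnegative without changing the policy. The learner solves

$$g_e+h_e(s)=\max_a\{R_e(s,a)+\hat P_eh_e(s,a)\}\tag{4}$$

and plays a maximizing action throughout the epoch. If an estimate or solution is undefined, it plays arbitrarily.

Thus the planner sees a frozen lower estimate $\tilde r_k-W_k$ and a larger bonus that shrinks with the current counts. The lower estimate may undervalue the optimal policy. The bonus in one phase pays for this undervaluation in the next.

## 5 Theory: Average-Reward Regret with Aggregated Labels

The following are GMB's assumptions, imposed along the learner's run.

**Assumption 1 (Occupancy Regularity).** *For some $\kappa\ge1$, every completed block has $\|x_m\|_2^2\le\kappa T$.*

**Assumption 2 (Uniformly Bounded Disagreement).** *Every epoch and pair have $\Delta_e(s,a)\le\Delta_{\max}$.*

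**Assumption 3 (Diagonal Dominance).** *For some $\eta\in(0,1]$, every epoch has $V_e\succeq\eta\,\mathrm{diag}(V_e)$. Here $V_e=\lambda I+\sum_mx_mx_m^\top$, summed over all blocks completed before epoch $e$.*

**Theorem 1 (Average-reward regret bound).** *Let Assumptions 1–3 hold. For every $N\ge1$ and $\delta\in(0,1)$, the learner of Section 4 satisfies, with probability at least $1-\delta$,*

$$Reg(N)\le300\,c\sqrt{SAN}+30\,DSA\,n_0L .$$

*Hiding only powers of $L$, the right side is*

$$\tilde O\left(\Big(D+\frac\sigma{\sqrt\eta}+\Delta_{\max}\Big)\sqrt{SAN}+DSA\Big(D^2S+\Delta_{\max}^2+\frac{\sigma^2+\lambda+\kappa T}{\eta}\Big)\right).$$

*In particular, (1) holds whenever $N\ge SAn_0^2$, even with $\kappa T$ replaced by $1$.*

The proof is in Appendix A.2. If (1) is understood to omit additive terms that are polylogarithmic in $N$, Theorem 1 implies it in full. The next result deals with the literal reading.

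**Proposition 2 (The bound without an additive term).**

*(a) If the radii may depend on the true $P$ and $r$, then (1) can be met for every $N$.*

*(b) No learner that acts only on its observations and the constants above satisfies (1) for all instances and all $N$. An additive term of order at least $T$, up to logarithms, is necessary.*

The proof is in Appendix A.3.

## 6 Discussion

Proposition 2(b) implies that GMB's argument cannot be complete. Three of its steps affect the leading term (equation numbers in this list are theirs).

- The $\ell_1$ bound (36) lacks a factor $\sqrt S$. A uniform row sampled at most $S/2$ times has $\ell_1$ error at least $1$.
- The quantity $\mathcal L_e$ in (39) contains a factor $SA/2$, which (40) treats as logarithmic.
- Their Step 3 discards a slack that approaches $\Delta_{\max}$ per time step.

Here the quadratic potential replaces the first step, and reading each label once replaces the second. The term $\tilde r_k-\bar r_e$ in (3) replaces the third. It cancels the mixed reward and keeps the disagreement bonus. The theorem therefore shows that this bonus is affordable. It does not show that surrogates help.

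Theorem 1 falls short of the printed statement when $N<SAn_0^2$. Some loss is forced there, but my additive term is larger than the lower bound $T$, and I do not claim that it is optimal. The theorem concerns the planner (2) run on the schedule of Section 4, which adds a warm-up and delays the use of labels. Its radii use $D$, or an upper bound on it. Finally, GMB do not specify how the block noises depend on one another, and the proof uses their independence.

## 7 Conclusion

Value iteration with count-based radii attains the rate stated by Gao, Meng and Blanchet once an additive term is allowed, and some such term is unavoidable. Apart from its influence on $\sigma$ and $\eta$, the block length affects only that additive term. Its smallest possible size remains to be determined.

## A Theoretical Appendix

### A.1 Definitions and standard facts

Write $Pf(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$ and $\mathrm{span}(f)=\max f-\min f$. The argument $(s,a)$ is omitted when it is clear.

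**Optimality equation.** Consider a finite MDP with diameter at most $D'$ and rewards in an interval of length $\ell$. The equation $g+h(s)=\max_a\{r+Ph\}$ has a solution. In every solution, $g$ is the optimal gain and $\mathrm{span}(h)\le\ell D'$ (Puterman, 1994; Bartlett and Tewari, 2009).

Fix a solution $(g^*,h^*)$ for the true MDP, so that $\mathrm{span}(h^*)\le D$, and define

$$\mathrm{gap}(s,a)=g^*+h^*(s)-r(s,a)-Ph^*(s,a)\ge0.\tag{5}$$

Let $\mu$ be a stationary state-action distribution of a policy that uses only actions with zero gap. Stationarity gives

$$\sum_{s,a}\mu(s,a)\big(PF(s,a)-F(s)\big)=0\quad\text{for every }F.\tag{6}$$

**Concentration.** Besides the scalar Bernstein, subGaussian and Azuma–Hoeffding tail bounds, I use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Let $Y_m$ be independent positive semidefinite $d\times d$ matrices with $\|Y_m\|\le\rho$ and $\sum_m\mathbb EY_m=pI$. Then

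$$\tfrac p2I\preceq\sum_mY_m\preceq\tfrac{3p}2I$$

with probability at least $1-2d\,e^{-p/(10\rho)}$.

### A.2 Proof of Theorem 1

Steps 1–3 establish the estimates, Step 4 proves the key inequality, Step 5 applies it twice, and Step 6 sums over time. The exceptional events in Steps 1, 2, 3 and 6 have total probability at most $10S^2AN e^{-L}\le\delta$.

**Step 1: Transition estimates.** Attach to each pair an i.i.d. sequence of next states, and let $\hat P$ be the empirical law of its first $n$ terms. By the Bernstein and Hoeffding inequalities, outside probability $4S^2ANe^{-L}$, all $s,a,s'$ and $n\le N$ satisfy

$$|\hat P(s')-P(s')|\le\sqrt{\frac{2P(s')L}n}+\frac Ln,\qquad|(\hat P-P)h^*|\le D\sqrt{\frac Ln}.\tag{7}$$

For $n\ge n_0$, summing the first bound gives

$$\|\hat P-P\|_1\le\sqrt{2SL/n}+SL/n\le\frac1{50D}.\tag{8}$$

It follows that every $\hat P_e$ has diameter at most $2D$. Indeed, let $\tau(s)\in[0,D]$ be the least expected time to reach a given target under $P$. Away from the target, some action has $P\tau=\tau(s)-1$, and so $\hat P_e\tau\le\tau(s)-\frac12$. Under $\hat P_e$, these actions reach the target in expected time at most $2\tau(s)$.

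**Step 2: Length of the warm-up.** Consider a round that starts with (8) true for all pairs that are not new. By Markov's inequality, some policy tries a new pair within the round with probability at least $1/2$. Couple $P$ and $\hat P$ until a new pair is tried. This shows that the success probability of any policy differs between the two kernels by at most $\lceil2D\rceil/(100D)\le0.03$. The chosen policy therefore succeeds with probability at least $1/4$.

At most $SAn_0$ rounds can succeed. Apply Azuma–Hoeffding to the first $8SAn_0$ rounds, counting a round as a success also if it does not take place in full or starts with (8) false. Outside probability $e^{-SAn_0/4}\le e^{-L}$, there are more than $SAn_0$ successes, so not all these rounds take place in full. The warm-up thus contributes regret at most

$$24DSAn_0+T\le25DSAn_0.$$

**Step 3: Reward recovery.** At the start of phase $k$, let $G_k$, $U_k$ and $B_k$ be the sums of $x_mx_m^\top$ over all completed blocks, the blocks unread before the selection, and the selected blocks, respectively. Put $\Lambda=\mathrm{diag}(\bar n_k)\succeq n_0I$.

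Since $x^2\ge x$ for integers, Assumption 3 gives $G_k+\lambda I\succeq\eta\Lambda$. Since $\lambda\le\eta n_0/2$, we get $G_k\succeq\frac\eta2\Lambda$. We show by induction that

$$\frac1{6L}U_k\preceq B_k\preceq\frac1{2L}U_k.\tag{9}$$

If (9) holds in the earlier phases, of which there are fewer than $L$, then

$$U_k=G_k-\sum_{l<k}B_l\succeq\tfrac12G_k\succeq\tfrac\eta4\Lambda .$$

Assumption 1 now gives $x_m^\top U_k^{-1}x_m\le4\kappa T/(\eta n_0)\le1/(30L^2)$. Condition on the past. For each unread block, let $Y_m$ be $U_k^{-1/2}x_mx_m^\top U_k^{-1/2}$ if it is selected and $0$ otherwise. The matrix Chernoff bound with $p=1/(3L)$ gives (9) outside probability $2SAe^{-L}$. In particular, $B_k\succeq\frac\eta{24L}\Lambda$.

A label has no effect on the run until it is read, so its noise may be drawn at that moment. Given the past and the selection,

$$\tilde r_k-r=B_k^{-1}\sum_{m\text{ selected}}x_m\epsilon_m$$

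is therefore a fixed linear function of independent noises. Its coordinate $j=(s,a)$ is subGaussian with variance proxy $\sigma^2(B_k^{-1})_{jj}\le24\sigma^2L/(\eta\bar n_k(j))$. Outside a further probability $2SAe^{-L}$ per phase, every coordinate satisfies

$$|\tilde r_k-r|\le\frac{7\sigma L}{\sqrt{\eta\bar n_k}}\le W_k .$$

By Assumption 2, the disagreement bonus lies in $[0,w_e]$. So (2) and (3) give

$$33w_e-2W_k\le R_e-r\le34w_e.\tag{10}$$

Since $w_e\le W_k\le1/36$, the values of $R_e$ lie in an interval of length $2$. By Step 1, equation (4) is solvable and $\mathrm{span}(h_e)\le4D$.

**Step 4: A quadratic potential.** Put $H=5D$ and $\zeta_e=3HSL/n_e$. For any $f:\mathcal S\to[0,H]$, possibly depending on the data, let

$$F=f+\frac{f^2}{2H},\qquad\alpha=1+\frac fH\in[1,2].$$

We claim that every pair satisfies

$$PF-F(s)\ge\alpha(s)\big(\hat P_ef-f(s)-\zeta_e\big).\tag{11}$$

Let $v=f-f(s)$. Expanding the square gives

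$$PF-F(s)=\alpha(s)\,Pv+\frac{P(v^2)}{2H}.$$

By (7), the AM–GM inequality and $|v|\le H$,

$$|(\hat P_e-P)v|\le\sum_{s'}\Big(\frac{P(s')v(s')^2}{4H}+\frac{2HL}{n_e}+\frac{HL}{n_e}\Big)=\frac{P(v^2)}{4H}+\zeta_e .$$

Because $\alpha(s)\le2$, the quadratic term in the expansion covers the quadratic term in this error. This proves (11).

**Step 5: Optimism and the regret of one step.** Fix an epoch $e$ in phase $k$. Let $f$ be $h_e-h^*$, shifted to take values in $[0,H]$. Subtracting (5) from (4) gives

$$f(s)-\hat P_ef\ge(R_e-r)+(\hat P_e-P)h^*-\mathrm{gap}-(g_e-g^*),\tag{12}$$

with equality at the action played. By (7) and the definition of $w$,

$$|(\hat P_e-P)h^*|+\zeta_e\le w_e.\tag{13}$$

Define $M_k=\sum_{s,a}\mu W_k$, and set $M_{k+1}=0$ if $k$ is the last phase. Counts only increase, so $\sum_{s,a}\mu w_e\ge M_{k+1}$.

First apply (11) to $H-f$, with weight $\alpha'\in[1,2]$, and average over $\mu$. The left side vanishes by (6), and the gap is zero on the support of $\mu$. Hence (10), (12) and (13) give

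$$0\ge\sum_{s,a}\mu\,\alpha'\big(32w_e-2W_k-(g_e-g^*)\big).$$

The probability distribution proportional to $\mu\alpha'$ lies between $\mu/2$ and $2\mu$. Therefore

$$g_e-g^*\ge16M_{k+1}-4M_k.\tag{14}$$

Next apply (11) to $f$ itself, at the pair played. Equality in (12), together with (10), (13) and (14), gives

$$\begin{aligned}PF-F(s)&\ge\alpha(s)\big(\mathrm{gap}+16M_{k+1}-4M_k-35w_e\big)\\&\ge\mathrm{gap}+16M_{k+1}-8M_k-70w_e .\end{aligned}$$

Put $\Phi_e=h^*+F$, which has span at most $9D$. Substituting (5) for the gap yields

$$g^*-r(s_t,a_t)\le70\,w_e(s_t,a_t)+\big(8M_k-16M_{k+1}\big)+\big(P\Phi_e(s_t,a_t)-\Phi_e(s_t)\big).\tag{15}$$

**Step 6: Summation.** We sum the three terms of (15) over the steps after the warm-up.

*Widths.* At the $i$-th visit to a pair we have $n_e\ge i/2$, so $w_e\le2w(i)$. By Cauchy–Schwarz and $1+\ln N\le L$,

$$\sum_tw_e(s_t,a_t)\le4c\sqrt{SAN}+30DS^2AL^2 .$$

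*Phase terms.* Phase $k$ contributes $8T(2^{k-1}M_k-2^kM_{k+1})$, or at most this amount if it is the last phase. The sum telescopes to at most $8TM_1\le T$.

*Potential.* Write the last term as

$$\big(P\Phi_e(s_t,a_t)-\Phi_e(s_{t+1})\big)+\big(\Phi_e(s_{t+1})-\Phi_e(s_t)\big).$$

Set $\Phi_e=0$ if $h_e$ is undefined or has span above $4D$. This is decided at the start of the epoch and happens only on the exceptional events. The first parts are then martingale differences with range at most $9D$. They sum to at most $9D\sqrt{NL}$ outside probability $e^{-L}$.

The second parts telescope to at most $9D$ per epoch. There are at most $L$ phases, and each count doubles at most $L$ times, so there are at most $2SAL$ epochs.

Adding the warm-up, we obtain

$$\begin{aligned}Reg(N)&\le25DSAn_0+280c\sqrt{SAN}+2100DS^2AL^2+T+9D\sqrt{NL}+18DSAL\\&\le300\,c\sqrt{SAN}+30\,DSA\,n_0L .\end{aligned}$$

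If $N\ge SAn_0^2$, the second term is at most $30DL\sqrt{SAN}$, which gives (1). ∎

### A.3 Proof of Proposition 2

**(a)** Choose $b_e$ so that $R_e$ equals a constant minus $\mathrm{gap}$. Then $h_e=0$ solves (4) for any kernel, and its greedy actions have zero gap. By (5) and Azuma–Hoeffding, with probability at least $1-\delta$,

$$Reg(N)=\sum_t\big(Ph^*(s_t,a_t)-h^*(s_t)\big)\le D+D\sqrt{N\ln(1/\delta)/2}.$$

These radii encode the optimal policy, so they do not define a learning algorithm.

**(b)** Take two states that alternate deterministically under both of two actions, so that $D=1$. Let $r(s,a)=\mathbf 1\{a=a^\star\}$, $\sigma=0$, $\lambda=1$ and $N=T$.

Assumption 1 holds with $\kappa=T$. Assumption 3 holds with $\eta=1/(1+T^2)$. Assumption 2 holds with $\Delta_{\max}=0$, because the regularized reward models are all zero before the first label arrives. With $\delta=1/4$, bound (1) therefore claims regret $\tilde O(\sqrt T)$ with probability at least $3/4$.

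No label arrives before the last action, so the actions have the same law for both values of $a^\star$. For any action sequence, the regrets under the two values add up to $T$. For one of them, the regret is thus at least $T/2$ with probability at least $1/2$. This contradicts (1) for large $T$. ∎
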